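# HOW MANY MOMENTS DOES A GAUSSIAN LIKELIHOOD NEED? A SHARP THRESHOLD FOR ADAPTIVE BAYESIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how far a prior can compensate for a Gaussian working likelihood when the true errors have heavy tails. The setting is equispaced regression with i.i.d. errors of mean zero and finite variance, a nonrandom working variance, and mean squared error at the design points. We prove that posterior means can attain the rate $n^{-2r/(2r+1)}$ adaptively, over Besov balls with $p\ge1$ and $1/p<r<\bar r$ for each finite $\bar r$, if and only if the errors have all moments of order less than three. Necessity holds for every sequence of priors. It also holds for posterior means tuned by marginal maximum likelihood, for penalized least squares with any penalty, and for thresholding at nonrandom levels in any orthonormal basis. Sufficiency is proved with explicit priors, depending on $n$ and on a bound for the variance, and loses no logarithmic factor. When $r$ is known, any moment above the second is enough. For bounded step functions with at most $2k$ jumps and errors with tail index $l>2$, the best risk available to all these procedures has exact order $(k/n)^{l/(l+1)}$ when $n/k$ is large.

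*Key words and phrases:* Adaptive estimation, Bayesian inference, Besov spaces, heavy tails, misspecified likelihood, monotone estimators, wavelets.

## 1. Introduction

Bayesian estimators in the regression model

$$Y_i=f(i/n)+Z_i,\qquad i=1,\ldots,n, \tag{1.1}$$

are usually computed as if the errors $Z_i$ were normal. Pensky (2006) and Pensky and Sapatinas (2007) asked whether this does any harm when they are not. For symmetric errors with four moments, they showed that a suitable prior on the wavelet coefficients offsets the wrong likelihood. Their posterior mean and Bayes factor estimators attain the normal-theory rate on a Besov ball $B^r_{p,q}(A)$, up to a logarithmic factor if $p<2$. These priors are tuned to the ball. The adaptive result of Pensky and Sapatinas (2007), like the theory of Johnstone and Silverman (2005) on which it rests, assumes normal errors.

This leaves the main question open. Can a prior both adapt to unknown smoothness and protect a Gaussian likelihood against heavy tails? If it can, how heavy may the tails be?

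Earlier answers concern particular procedures. Delyon and Juditsky (1996) and Averkamp and Houdré (2005) give moment conditions for wavelet thresholding, and Baraud (2000) gives them for model selection. Han and Wellner (2019), Kuchibhotla and Patra (2022) and Baraud (2026) study when least squares over a given class succeeds or fails under non-normal errors. Estimators that abandon the Gaussian likelihood can tolerate much heavier tails; see Brown, Cai and Zhou (2008) and Li and Neykov (2026). We know of no earlier bound showing that a failure caused by heavy tails cannot be repaired by *any* prior or penalty.

We prove such a bound, together with a matching construction. The errors are i.i.d. with mean zero and finite variance, the loss is measured at the design points, and the working variance does not depend on the data. The findings are as follows.

1. Adaptation over the Besov scale $p\ge 1$, $1/p<r<\bar r$ is possible for every finite $\bar r$ exactly when $E|Z_1|^l<\infty$ for all $l<3$ (Corollary 1).
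2. For tail index $2<l<3$, adaptation over the part of the scale with $1\le r<\bar r$ is possible exactly when $\bar r\le l/(6-2l)$ (Corollary 2).
3. The barrier comes from the combination of adaptation with the likelihood. It disappears if $r$ is known and $l>2$ (Theorem 2). For symmetric errors it also disappears if the data are first clipped (Corollary 3).
4. For bounded step functions there is a polynomial loss at every finite tail index $l>2$, and we find its exact order (Theorem 3).

The lower bounds rest on one property: estimators built on a Gaussian likelihood are monotone maps of the data. We show that a monotone estimator which can recover a narrow peak must also follow a large outlier. The lower bounds of Han and Wellner (2019) for least squares likewise exploit outliers fitted by narrow functions. Monotonicity lets us reach the whole class of procedures.

The upper bounds use a prior that concedes this unavoidable error and confines it to one design point. Giving each outlier its own parameter is an old idea (Box and Tiao (1968), Sardy, Tseng and Bruce (2001), She and Owen (2011)). Here, however, the extra parameter is part of the regression function and is charged in the loss.

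Section 2 describes the estimators and the priors. Section 3 contains the results for Besov spaces, and Section 4 those for general bounded classes. Section 5 is a discussion. All proofs are in the Appendix.

## 2. The Bayesian Model

We identify $f$ with the vector $(f(i/n))_{i\le n}$ and write $\|\cdot\|$ for the Euclidean norm. An estimator is a measurable map $\delta:\mathbb R^n\to\mathbb R^n$, with maximal risk

$$R_n(\mathcal F,\delta)=\sup_{f\in\mathcal F}\ n^{-1}E\|\delta(Y)-f\|^2 .$$

This is the loss in Remark 1 of Pensky and Sapatinas (2007). We write $R_n(0,\delta)$ for the risk at $f=0$. Except in Section 4, $n=2^J$.

### 2.1. Monotone estimators

Call $\delta$ *monotone* if

$$\langle\delta(y)-\delta(y'),\,y-y'\rangle\ge0\qquad\text{for all }y,y'\in\mathbb R^n. \tag{2.1}$$

The facts in the next lemma are standard; see Brown (1971) and Gribonval (2011) for the convexity behind them.

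**Lemma 1.** *The following estimators, and their convex combinations with fixed weights, are monotone.*

(i) *The posterior mean of $\theta$ under any prior on $\mathbb R^n$ and the working likelihood $N(\theta,\tau^2I)$, with $\tau>0$ nonrandom.*

(ii) *The same posterior mean when the prior is chosen from any family by maximizing the marginal likelihood.*

(iii) *Any minimizer of $\|y-\theta\|^2+\mathrm{pen}(\theta)$, for any penalty with values in $(-\infty,\infty]$ that is finite somewhere.*

(iv) *Any rule that applies fixed nondecreasing functions to the coordinates of $y$ in an orthonormal basis.*

Part (i) allows hierarchical priors, dependent coefficients and dependence on $n$. Part (iii) allows nonconvex penalties and constraints. Part (iv) includes the Bayes factor thresholding rule (2.8) of Pensky and Sapatinas (2007), whichever working density produced its thresholds.

### 2.2. A prior that confines outliers

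Fix $B\ge1$ and $T\ge2B$. Our priors have two stages. First, a vector $g\in[-B/2,B/2]^n$ is drawn. Then, independently for each $i$,

$$\theta_i=g_i,\ \ B,\ \ -B\quad\text{with probabilities proportional to}\quad 1,\ \ e^{-BT},\ \ e^{-BT}. \tag{2.2}$$

The estimator $\hat f$ is the posterior mean of $\theta$ under the working likelihood $N(\theta,I)$. An observation much larger than $T$ sends its own coordinate to $B$ and has little effect on the others.

For Besov spaces, we draw $g$ as a series in the discrete multiwavelets of Alpert, Beylkin, Coifman and Rokhlin (1993). Let $s$ be a power of two and put $J_s=J-\log_2s$. For $0\le j\le J_s$, divide the indices into $2^j$ consecutive *blocks of level $j$*, each of size $m_j=n2^{-j}$. Let $V_j$ consist of the vectors that are polynomial of degree less than $s$ on each such block. Thus $V_{J_s}=\mathbb R^n$.

Choose an orthonormal basis of $V_{j+1}\ominus V_j$ with $s$ vectors supported on each block of level $j$. These are the vectors $\psi_v$ of level $j(v)=j$. We add an orthonormal basis of $V_0$ to level $0$. There is $\kappa=\kappa(s)\ge1$ such that

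$$\max_i|\psi_v(i)|\le\kappa\, m_{j(v)}^{-1/2}. \tag{2.3}$$

The same bound holds for unit vectors of $V_j$ supported on one block of level $j$. Both facts follow because the matrices $\big(m^{-1}\sum_{i\le m}(i/m)^{a+b}\big)_{0\le a,b<s}$ are positive definite for $m\ge s$ and have a positive definite limit.

For $1\le d\le J_s$, put

$$e(d)=\min\{J_s,\max(d,J-d)\},\qquad \lambda_u=40\kappa\,2^{u/2}.$$

Let $G_d$ be the finite set of vectors $g=\sum_{j(v)<e(d)}x_v\psi_v$ with integer coefficients and $\|g\|_\infty\le B/2$. Define

$$\Delta_d(g)=K2^d+4\sum_{j(v)<d}\log(1+|x_v|)+2\sum_{j(v)\ge d}\lambda_{j(v)-d}\,|x_v|, \tag{2.4}$$

where $K\ge4s+2$ is a constant, depending only on $s$, that is fixed in Lemma 4.

Given a set $\mathcal D\subset\{1,\ldots,J_s\}$, the pair $(d,g)$ with $d\in\mathcal D$ and $g\in G_d$ has prior probability proportional to $e^{-\Delta_d(g)}$. The coarse coefficients therefore have polynomial tails, the fine ones have double-exponential tails, and the dividing level $d$ is random.

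## 3. Optimality in Besov Spaces

### 3.1. The benchmark and the assumptions

Throughout, $1\le p,q\le\infty$, $A>0$ and $r>1/p$. Under normal errors, the minimax rate on the ball $B^r_{p,q}(A)$ is $n^{-2r/(2r+1)}$ (Donoho and Johnstone (1998)). We say that a sequence $(\delta_n)$ *attains the rate* on this ball if

$$R_n(B^r_{p,q}(A),\delta_n)=O(n^{-2r/(2r+1)}).$$

It is *adaptive up to $\bar r$* if it attains the rate on every such ball with $r<\bar r$.

We use two conditions on the errors.

**(A1)** The $Z_i$ are i.i.d., with $EZ_1=0$ and $EZ_1^2\le1$.

**(A2)** $P(|Z_1|>x)=O(x^{-l})$ as $x\to\infty$, where $l>2$.

The bound $1$ in (A1) is a choice of units, so our priors use an upper bound for the variance. We say that the errors have *tail index $l$* if $P(|Z_1|>x)\asymp x^{-l}$ as $x\to\infty$.

### 3.2. A lower bound for all priors and penalties

**Theorem 1.** *Assume* (A1) *and let $0<\varepsilon<1/4$. Let $(\delta_n)$ be monotone estimators with $R_n(B^{1+\varepsilon}_{1,1}(1),\delta_n)=o(n^{-2/3})$. Then, for all large $n$,*

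$$R_n(0,\delta_n)\ \ge\ 10^{-6}\,n^{-2\varepsilon}\,P\big(|Z_1|>n^{1/3+\varepsilon}\big). \tag{3.1}$$

The hypothesis is weaker than attaining the rate on that one ball. The conclusion concerns the zero function, which belongs to every ball.

### 3.3. Optimality of the posterior mean

Let $d_r$ be the largest integer $d$ with $2^d\le n^{1/(2r+1)}$.

**Theorem 2.** *Assume* (A1) *and* (A2) *with $2<l\le3$. Let $\hat f$ be the posterior mean of Section 2.2 with $B=\log n$, and let $1/p<r<s$.*

(i) *If $\mathcal D=\{1,\ldots,J_s\}$ and $T=n^{1/(6-l)}/\log n$, then*

$$R_n(B^r_{p,q}(A),\hat f)=O\big(n^{-2r/(2r+1)}+n^{-l/(6-l)}\log^5n\big).$$

(ii) *If $\mathcal D=\{d\ge1:2^d\le n^{1/3}\}$, $T=n^{1/3}$ and $r\ge1$, then*

$$R_n(B^r_{p,q}(A),\hat f)=O\big(n^{-2r/(2r+1)}+n^{-l/3}\log^2n\big).$$

(iii) *If $\mathcal D=\{d_r\}$ and $T=m_{d_r}^{1/2}$, then $\hat f$ attains the rate on $B^r_{p,q}(A)$.*

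The priors in (i) and (ii) do not depend on $r,p,q$ or $A$. With $l=3$, the estimator in (i) is adaptive up to $s$. This covers, for example, Student errors with three degrees of freedom. No symmetry is required.

### 3.4. The moment threshold

**Corollary 1.** *Under* (A1), *the following are equivalent.*

(a) *$E|Z_1|^l<\infty$ for every $l<3$.*

(b) *For each finite $\bar r$, there is a sequence of priors whose posterior means under the Gaussian likelihood are adaptive up to $\bar r$.*

(c) *For each finite $\bar r$, there is a sequence of monotone estimators that is adaptive up to $\bar r$.*

**Corollary 2.** *Assume* (A1), *with tail index $2<l<3$, and let $\bar r>1$. A sequence of monotone estimators attaining the rate on all balls with $1\le r<\bar r$ and $r>1/p$ exists if and only if*

$$\bar r\le\frac{l}{6-2l}.$$

*When it exists, it can be taken to consist of posterior means.*

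The next result shows that the regression problem itself does not demand three moments.

**Corollary 3.** *Assume* (A1), *with symmetric errors. Take $B=\log n$, $T=n^{1/4}$ and $\mathcal D=\{1,\ldots,J_s\}$, and apply $\hat f$ to the observations clipped to $[-T/8,T/8]$. The resulting estimator is adaptive up to $s$.*

## 4. Bounded Classes and Step Functions

The same two arguments apply outside the Besov scale. In this section $n$ is any positive integer. Let $\mathcal S_k$ be the set of vectors in $[-1,1]^n$ with at most $2k$ jumps, $k\ge 1$.

**Theorem 3.** *Assume* (A1).

(i) *Let $G\subset[-1,1]^n$ be finite and nonempty. Let $\hat f$ be the posterior mean when $g$ is uniform on $G$ and $\theta$ follows* (2.2) *with $B=2$. There are absolute constants $C$ and $T_0$ such that, for $T\ge T_0$ and $f\in[-1,1]^n$,*

$$E\|\hat f-f\|^2\le C\Big\{\min_{g\in G}\|f-g\|^2+\frac{T\log|G|}{\log T}+nP(|Z_1|>T/4)+ne^{-T/2}\Big\}.$$

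(ii) *Suppose that the errors have tail index $l>2$. If $n/k$ exceeds a constant, then*

$$\inf_{\delta\ \mathrm{monotone}}R_n(\mathcal S_k,\delta)\asymp(k/n)^{l/(l+1)},$$

*and a posterior mean attains this order. The constants in this part depend only on the error distribution.*

Under normal errors, penalized least squares has risk $O(k\log(n/k)/n)$ on $\mathcal S_k$ (Birgé and Massart (2001)). Part (ii) shows that, for every finite $l$, no prior and no penalty can recover that rate.

## 5. Discussion and Concluding Remarks

Table 1 collects the results for errors satisfying (A1) with tail index $l>2$.

**Table 1.** What the best prior achieves with a Gaussian likelihood.

| Problem | Answer |
|---|---|
| Besov ball, $r>1/p$ known | rate $n^{-2r/(2r+1)}$ for every $l>2$ |
| Adaptation over $1\le r<\bar r$, $r>1/p$, for $l<3$ | possible iff $\bar r\le l/(6-2l)$ |
| Adaptation over $1/p<r<\bar r$, for each finite $\bar r$ | possible iff $l\ge3$ |
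| Bounded step functions, at most $2k$ jumps | rate $(k/n)^{l/(l+1)}$ |

The number three has a simple origin. Besov balls near $r=p=1$ contain peaks whose height is almost constant and whose width is about $n^{1/3}$ design points. An adaptive estimator must recover these peaks. By monotonicity, it must then respond to outliers of size about $n^{1/3}$. On very smooth functions it can afford only $n^{o(1)}$ such responses, so $nP(|Z_1|>n^{1/3})$ must be at most $n^{o(1)}$. Pensky and Sapatinas (2007) judged estimators by how well they preserve peaks while suppressing spurious variation. Theorem 1 shows that, with heavy tails and a Gaussian likelihood, these two aims are in conflict.

The lower bounds apply to estimators of the mean of the working likelihood, assessed at the design points. They do not cover rules that lose monotonicity. This can happen when the variance is estimated, when the data are clipped, when only a latent component such as $g$ is reported, or when a hard threshold is chosen from the data.

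Our priors are designed to locate the threshold, and we make no claim that their posteriors are cheap to compute. For $2<l<3$, we also have not determined the exact range of adaptation once balls with $r<1$ are included. There, Theorem 2(i) and Theorem 1 leave a gap.

## Appendix. Proofs

### A.1. Monotonicity and the lower bounds

**Proof of Lemma 1.** For a prior $\Pi$, the function

$$\Phi_\Pi(y)=\tau^2\log\int\exp\{(\langle y,\theta\rangle-\|\theta\|^2/2)/\tau^2\}\,d\Pi(\theta)$$

is finite and convex, and its gradient is the posterior mean. This gives (i). In (ii), the selected prior maximizes $\Phi_\Pi(y)$. The estimator is therefore a subgradient of the convex function $\sup_\Pi\Phi_\Pi$. For (iii), add the inequalities expressing optimality at $y$ and at $y'$. Part (iv) and the statement on convex combinations follow directly from (2.1). ∎

Write $\|x\|_S^2=\sum_{i\in S}x_i^2$.

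**Lemma 2.** *Assume* (A1) *and let $\delta$ be monotone. Let $I\subset S\subset\{1,\ldots,n\}$, with $|I|=m$ and $|S|\le3m$. Let $h$ be supported on $S$, with $\|h\|_\infty\le H$, $h=H$ on $I$, and $mH^2\ge1$. For any $f\in\mathbb R^n$, if*

$$E\|\delta(f+h+Z)-f-h\|_S^2\le mH^2/100,$$

*then*

$$E\|\delta(f+Z)-f\|_S^2\ge\tfrac18\,mH^2\,P(Z_1>50mH).$$

*The same holds with $-h$ in the hypothesis and $P(Z_1<-50mH)$ in the conclusion.*

**Proof.** Put $M=50mH$ and $w=\delta(f+h+Z)-f-h$. For $i\in I$, define

$$A_i=\Big\{|w_i|\le H/4,\ \ \|w\|_S\le H\sqrt m,\ \ \max_{k\in I}Z_k\le M/2\Big\}.$$

Markov's inequality gives

$$\sum_{i\in I}P(A_i)\ge m\Big(1-\frac{16}{100}-\frac1{100}-\frac{4m}{M^2}\Big)\ge\frac m2 .$$

Let $Z^{(i)}$ be $Z$ with its $i$th coordinate replaced by an independent copy $Z_i'$, and put $w'=\delta(f+Z^{(i)})-f$. Applying (2.1) to $f+Z^{(i)}$ and $f+h+Z$ yields

$$(Z_i'-Z_i)(w_i'-w_i-H)\ge\langle w'-w-h,\,h\rangle. \tag{A.1}$$

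Suppose that $A_i$ occurs, that $Z_i'>M$, and that $\|w'\|_S\le H/2$. The left side of (A.1) is then at most $-(M/2)(H/4)=-6.25\,mH^2$. Since $\|h\|\le H\sqrt{3m}$, the right side is at least

$$-\|h\|\,\big(H/2+H\sqrt m+\|h\|\big)\ge-5.6\,mH^2 .$$

This is a contradiction. Hence $\|w'\|_S>H/2$ on $A_i\cap\{Z_i'>M\}$. On this event, $i$ is also the only index in $I$ at which $Z^{(i)}$ exceeds $M$.

Now $Z^{(i)}$ has the law of $Z$, and $Z'_i$ is independent of $A_i$. Therefore

$$P\big(\|\delta(f+Z)-f\|_S>H/2,\ i\text{ is the only index in }I\text{ with }Z_i>M\big)\ge P(A_i)\,P(Z_1>M).$$

The events on the left are disjoint in $i$. Summing over $i$ and multiplying by $H^2/4$ proves the first claim. For the second, apply it to the monotone map $y\mapsto-\delta(-y)$, the errors $-Z$ and the vector $-f$. ∎

**Proof of Theorem 1.** Let $\varphi$ be a smooth function with values in $[0,1]$, supported in $[0,3]$ and equal to $1$ on $[1,2]$. Put

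$$m=\lceil n^{1/3+2\varepsilon}\rceil,\qquad H=n^{-\varepsilon}/100,\qquad h_b(t)=H\varphi(nt/m-3b),\quad 0\le b<\lfloor n/(3m)\rfloor .$$

By scaling, the $B^{1+\varepsilon}_{1,1}$ norm of $h_b$ is $O(H(n/m)^\varepsilon)=o(1)$. So $\pm h_b$ lie in the unit ball for large $n$.

We have $mH^2\ge10^{-4}n^{1/3}$, whereas $E\|\delta_n(\pm h_b+Z)\mp h_b\|^2=o(n^{1/3})$ uniformly in $b$. Lemma 2 thus applies with $f=0$ on at least $n/(6m)$ disjoint sets of size $3m$. Choosing the sign with the larger tail probability and summing, we obtain

$$nR_n(0,\delta_n)\ge\frac n{6m}\cdot\frac{mH^2}{16}\,P(|Z_1|>50mH).$$

Since $50mH\le n^{1/3+\varepsilon}$, this implies (3.1). ∎

### A.2. The likelihood after integrating out the outliers

Sections A.2 and A.3 allow the errors to be independent but not identically distributed, with mean zero and variance at most one. Call the index $i$ *large* if $|Z_i|>T/4$, and let $N$ be the number of large indices. Put

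$$\varpi=\max_iP(|Z_i|>T/4)+e^{-BT/4},\qquad 
\Xi(h)=\sum_{i\text{ not large}}Z_ih_i+6T\sum_{i\text{ large}}|h_i| .$$

Note that $\Xi$ is subadditive. Up to a factor free of $g$, the working likelihood of $g$ under (2.2) is $e^{\Lambda(g)}$, where

$$\Lambda(g)=\sum_i\log\eta(Y_i,g_i),\qquad \eta(y,u)=e^{yu-u^2/2}+2e^{-BT-B^2/2}\cosh(By).$$

**Lemma 3.** *Let $f,g,g^*\in[-B/2,B/2]^n$ and $h=g-g^*$. Then*

$$\Lambda(g)-\Lambda(g^*)\le\|f-g^*\|^2-\tfrac14\|h\|^2+\Xi(h)+2n\varpi. \tag{A.2}$$

*Moreover, the posterior expectation of $\|\theta-g\|^2$ is at most $3B^2(N+2n\varpi)$.*

**Proof.** Write $\eta(y,u)=e^{yu-u^2/2}(1+O)$, so that $O=O(y,u)$ is the posterior odds of $\theta_i\ne g_i$ given $Y_i=y$ and $g_i=u$. For $|u|\le B/2$, using $B\le T/2$,

$$\exp\{B(|y|/2-5T/4)\}\le O\le2\exp\{B(3|y|/2-T)\}.$$

If $i$ is not large, then $|Y_i|\le T/2$, so $O\le2e^{-BT/4}$. This proves the last assertion, because $|\theta_i-g_i|\le3B/2$. It also shows that the $i$th term of $\Lambda(g)-\Lambda(g^*)$ is at most

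$$(f_i-g_i^*)h_i-h_i^2/2+Z_ih_i+2e^{-BT/4}.$$

Next, $\partial_u\log\eta=(y-u)/(1+O)$. Its absolute value is at most $5T$. This is clear for $|y|\le4T$, and for $|y|>4T$ it follows from $O\ge e^{3B|y|/16}$. For a large index, the $i$th term is therefore at most

$$5T|h_i|\le(f_i-g_i^*)h_i-h_i^2/2+6T|h_i| .$$

Sum over $i$ and use $\langle f-g^*,h\rangle\le\|f-g^*\|^2+\|h\|^2/4$. ∎

### A.3. An oracle inequality

Put $\gamma(m)=\max_iE\,Z_i^2I(|Z_i|>\sqrt m)$. We require one of the following conditions.

**(C1)** $m_d\ge T^2/16$ for all $d\in\mathcal D$.

**(C2)** $T\le n^{1/3}/\log n$, and $m^2\gamma(m)\le n$ for all $1\le m<T^2/16$.

In this subsection, $C$ denotes constants depending only on $s$, and $n$ exceeds a constant depending only on $s$.

**Lemma 4.** *Assume* (C1) *or* (C2). *There is $K=K(s)\ge4s+2$ with the following property. For each $d\in\mathcal D$, there is a random variable $Q_d\ge0$ with $EQ_d\le C(1+n\varpi\log n)$ such that, for all $h\in V_{e(d)}$,*

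$$\Xi(h)\le\tfrac18\|h\|^2+\sum_{j(v)\ge d}\lambda_{j(v)-d}\,|\langle h,\psi_v\rangle|+\tfrac12K2^d+Q_d. \tag{A.3}$$

**Proof.** Let $a=\min(\sqrt{m_d},T/4)$ and define

$$\mu_i=EZ_iI(|Z_i|\le a),\qquad \xi_i=Z_iI(|Z_i|\le a)-\mu_i,\qquad \omega_i=24\min(|Z_i|,T/4)\,I(|Z_i|>a).$$

Then $\Xi(h)\le\langle\mu,h\rangle+\langle\xi,h\rangle+\sum_i\omega_i|h_i|$. Since $EZ_i=0$, the Cauchy–Schwarz inequality gives $\mu_i^2\le P(|Z_i|>a)$. Hence $\|\mu\|^2\le2^d+n\varpi$.

We use the following orthonormal basis of $V_{e(d)}$. On each block of level $d$, take $s$ orthonormal polynomial vectors. Call these *coarse*, and give them weight $\lambda(v)=0$. Add the *fine* vectors $\psi_v$ with $d\le j(v)<e(d)$, and give them weight $\lambda(v)=\lambda_{j(v)-d}$. For all these vectors, put

$$U_v=\langle\xi,\psi_v\rangle,\qquad U_v'=\sum_i\omega_i|\psi_v(i)|,$$

$$X=\sum_v\big(|U_v|-\tfrac14\lambda(v)\big)_+^2,\qquad X'=\sum_v\big(U'_v-\tfrac34\lambda(v)\big)_+^2 .$$

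Expanding $h$ and applying the Cauchy–Schwarz inequality gives

$$\Xi(h)\le\sum_v\lambda(v)|\langle h,\psi_v\rangle|+\tfrac18\|h\|^2+6\big(\|\mu\|^2+X+X'\big).$$

It therefore suffices to prove

$$E(X-C2^d)_+\le C,\qquad E(X'-C2^d)_+\le C(1+n\varpi\log n). \tag{A.4}$$

We then choose $K$ large and set $Q_d=\big(6(\|\mu\|^2+X+X')-K2^d/2\big)_+$.

*The term $X$.* Consider a fine vector of level $d+u$, or a coarse vector, for which we set $u=0$. By (2.3), $U_v$ is a sum of independent centered terms bounded by $b=2\kappa2^{u/2}\ge2$, and its variance is at most one. Bennett's bound gives

$$\log Ee^{\pm tU_v}\le(e^{tb}-1-tb)/b^2\le1\qquad\text{at } t=2b^{-1}\log b .$$

Thus $EU_v^4\le C$ for coarse vectors. For fine vectors we have $\lambda(v)/4=5b$, so

$$E(|U_v|-5b)_+^4\le48e\,t^{-4}e^{-5tb}\le Cb^{-6}\le C2^{-3u}.$$

Each block of level $d$ contains $s2^u$ fine vectors of level $d+u$. By Minkowski's inequality, the contribution of a block to $X$ has second moment at most $C$. These $2^d$ contributions are independent, so $X$ has mean and variance at most $C2^d$. The inequality $(x-c)_+\le x^2/(4c)$, applied with $x=X-EX$ and $c=C2^d$, proves the first part of (A.4).

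*The term $X'$ when $m_d\ge T^2/16$.* Here $\omega_i$ equals $6T$ if $i$ is large and is zero otherwise. Let $\pi=\max_iP(|Z_i|>T/4)$, so that $\pi\le\varpi$ and $T^2\pi\le16$. Let $N_I$ count the large indices in a block $I$.

For a fine vector on a block $I$ of level $j$, we have $U_v'\le6\kappa TN_I/\sqrt{m_j}$. Also

$$6\kappa T/\sqrt{m_j}\le24\kappa2^{(j-d)/2}\le\tfrac34\lambda(v).$$

The first large index in the block is therefore absorbed by the weight. Since $E(N_I-1)_+^2\le EN_I(N_I-1)\le(m_j\pi)^2$, each fine level contributes at most $CnT^2\pi^2\le Cn\pi$ to $EX'$. The coarse vectors contribute at most

$$C2^dT^2(\pi+m_d\pi^2)\le Cn\pi .$$

Hence $EX'\le Cn\varpi\log n$.

*The term $X'$ when $m_d<T^2/16$.* Now (C2) holds and $a=\sqrt{m_d}$. For blocks $I$ of level $d$, put $W_I=\sum_{i\in I}\omega_i$. Let $m^*=\min(m_d,2^d)$, so that $m^*\le m_{e(d)}$. Splitting a block can only decrease the sum of the squared totals of $\omega$. Using (2.3) and summing a geometric series over the levels, we obtain

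$$X'\le2s\kappa^2\sum_IW_I^2/m^* . \tag{A.5}$$

We have $E\omega_i^2\le576\gamma(m_d)$ and $E\omega_i\le24\gamma(m_d)/\sqrt{m_d}$. Since $\gamma\le1$, condition (C2) gives

$$EW_I^2\le1152\,m_d\gamma(m_d)\le1152\,m^* .$$

The number of nonzero $\omega_i$ in $I$ is a sum of independent indicators with mean at most one. It exceeds $8\log n$ with probability at most $e^2n^{-8}$. Outside an event of probability $e^2n^{-7}$, all $W_I$ are therefore at most $48T\log n$.

The variables $\zeta_I=\min(W_I,48T\log n)^2/m^*$ are independent. They have means at most $1152$ and lie in $[0,\beta]$, where $\beta=(48T\log n)^2/m^*$. Because $2^d>16n/T^2$ and $T\le n^{1/3}/\log n$,

$$\frac{2^d}{\beta}=\frac{\min(n,4^d)}{(48T\log n)^2}\ge\min\Big(\frac{n^{1/3}}{48^2},\frac{\log^4n}{9}\Big)\ge8\log n .$$

From $Ee^{\zeta_I/\beta}\le\exp\{(e-1)E\zeta_I/\beta\}$ we get

$$P\Big(\sum_I\zeta_I>2000\cdot2^d\Big)\le e^{-2^d/\beta}\le n^{-8}.$$

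Finally, (A.5) shows that $X'\le Cn^2T^2\le Cn^3$ always. Thus $E(X'-C2^d)_+\le C$, which completes the proof of (A.4). ∎

**Proposition 1.** *Assume* (C1) *or* (C2), *and let $\|f\|_\infty\le B/2$. Then*

$$E\|\hat f-f\|^2\le C\Big\{\min_{d\in\mathcal D,\,g\in G_d}\big(\|f-g\|^2+\Delta_d(g)\big)+\log n+n\varpi(B^2+\log^2n)\Big\}.$$

**Proof.** We use code lengths in the manner of Barron, Birgé and Massart (1999). Summing over each integer coefficient separately in (2.4) gives

$$\sum_{g\in G_d}e^{-\Delta_d(g)/2}\le\exp\Big\{-\tfrac12K2^d+s2^d+4s2^d\sum_{u\ge0}2^ue^{-\lambda_u}\Big\}\le e^{-2^d}.$$

Consequently,

$$\sum_{d\in\mathcal D}\sum_{g\in G_d}e^{-\Delta_d(g)/2}\le1. \tag{A.6}$$

Fix $(d^*,g^*)$ and write $\Delta^*=\Delta_{d^*}(g^*)$. For any $(d,g)$, let $h=g-g^*$, $D=\max(d,d^*)$ and $d'=\min(d,d^*)$. Split $h=h_1+h_2$, where $h_1$ is the projection on $V_{e(D)}$. Then $h_2\in V_{e(d')}$, and its nonzero coefficients come only from the vector with index $d'$.

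Apply (A.3) to $h_1$ with index $D$ and to $h_2$ with index $d'$. Since $\Xi$ is subadditive and $\lambda_{j-D}\le\lambda_{j-d'}$ for $j\ge D$,

$$\Xi(h)\le\tfrac18\|h\|^2+\tfrac12\Delta_d(g)+\tfrac12\Delta^*+Q_d+Q_{d^*}.$$

With (A.2), this gives

$$\Lambda(g)-\Lambda(g^*)\le-\tfrac18\|h\|^2+\tfrac12\Delta_d(g)+Q,$$

$$Q=\|f-g^*\|^2+\tfrac12\Delta^*+2\sum_{d\in\mathcal D}Q_d+2n\varpi .$$

Bound the denominator of the posterior from below by its term at $(d^*,g^*)$. By (A.6), the posterior expectation of $\exp(\|g-g^*\|^2/8)$ is at most $e^{Q+\Delta^*}$. By Jensen's inequality, the posterior expectation of $\|g-g^*\|^2$ is at most $8(Q+\Delta^*)$.

Now $\|\hat f-f\|^2$ is at most the posterior expectation of

$$3\|\theta-g\|^2+3\|g-g^*\|^2+3\|g^*-f\|^2 .$$

Take expectations, using Lemmas 3 and 4 and $EN\le n\varpi$. ∎

### A.4. Proofs of the remaining statements in Section 3

Constants may now depend on $r,p,q,A$ and $s$.

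**Lemma 5.** *Let $1/p<r<s$, $B=\log n$ and $d=d_r$. For all large $n$ and every $f\in B^r_{p,q}(A)$, we have $\|f\|_\infty\le B/2$, and there is $g\in G_d$ with $\|f-g\|^2+\Delta_d(g)\le C2^d$.*

**Proof.** Let $E_I$ be the error of best uniform approximation of the function $f$, on a dyadic interval $I$, by polynomials of degree less than $s$. We first check the standard bound

$$\big\|(E_I)_{|I|=2^{-j}}\big\|_{\ell_p}\le C2^{-j(r-1/p)}. \tag{A.7}$$

Expand $f$ in compactly supported $C^s$ wavelets on $[0,1]$ (Cohen, Daubechies and Vial (1993)). The coefficient vector $c_k$ of level $k$ satisfies $2^{k/2}\|c_k\|_p\le C2^{-k(r-1/p)}$. In particular, $\|f\|_\infty\le C$.

On each $I$, replace the component of level $k$ by its Taylor polynomial if $k\le j$, and by zero if $k>j$. The resulting errors have $\ell_p$ norms at most

$$C2^{(k-j)(s-1/p)}2^{k/2}\|c_k\|_p\qquad\text{and}\qquad C2^{k/2}\|c_k\|_p,$$

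respectively. Summing over $k$ gives (A.7).

Let $f_v=\langle f,\psi_v\rangle$, and let $f^{(j)}$ collect these coefficients at level $j$. Apart from the basis of $V_0$, each $\psi_v$ annihilates polynomials of degree less than $s$ on its block $I$. So $|f_v|\le\sqrt{m_j}\,E_I$, and

$$\|f^{(j)}\|_p\le C\sqrt n\,2^{-j(r+1/2-1/p)}\le C\,2^{j/p}\,2^{(d-j)(r+1/2)}. \tag{A.8}$$

Define $x_v$ by rounding $f_v$ toward zero in two cases: when $j(v)<d$; and when $p<2$, $d\le j(v)<e(d)$ and $|f_v|>\lambda_{j(v)-d}$. Put $x_v=0$ otherwise, and let $g=\sum x_v\psi_v$. By (2.3) and (A.8),

$$\|g\|_\infty\le C\sum_j2^{-j(r-1/p)}\le B/2,$$

so $g\in G_d$.

The levels $j<d$ contribute at most $s2^d$ to the squared error. By concavity and (A.8), they contribute at most $C\sum_{j<d}2^j(d-j+1)\le C2^d$ to $\Delta_d(g)$.

If $p\ge2$, Hölder's inequality and (A.8) bound the remaining squared error by

$$C\sum_{j\ge d}2^j2^{(d-j)(2r+1)}\le C2^d .$$

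Now let $p<2$. A coefficient at level $d+u<e(d)$ contributes at most $3\lambda_u^{2-p}|f_v|^p$ to $\|f-g\|^2+\Delta_d(g)$. The whole level therefore contributes at most $C2^d2^{u(2-p-pr)}$. This is summable in $u$, because $p\ge1$ and $pr>1$.

Levels $j\ge e(d)$ exist only if $e(d)<J_s$, and then $e(d)\ge J-d$. Since $r+1/2-1/p>1/2$, they contribute at most $Cn\sum_{j\ge J-d}2^{-j}\le C2^d$. ∎

**Proof of Theorem 2.** In each case $d_r\in\mathcal D$, $T\ge2B$ and $\varpi=O(T^{-l})$ for large $n$. Condition (C1) holds in (ii) and (iii). In (i), (A2) gives $\gamma(m)=O(m^{1-l/2})$. For $m<T^2$ we then have $m^2\gamma(m)=O(T^{6-l})=o(n)$, so (C2) holds.

Proposition 1 and Lemma 5 now yield

$$R_n(B^r_{p,q}(A),\hat f)=O\big(n^{-2r/(2r+1)}+T^{-l}\log^2n\big).$$

Substituting the values of $T$ proves (i) and (ii). In (iii), $T\ge n^{r/(2r+1)}$ and $l>2$, so the second term is negligible. ∎

**Proof of Corollary 1.** Suppose that (a) holds. Choose $s\ge\bar r$ and $l\in(2,3)$ with $l/(6-l)>2\bar r/(2\bar r+1)$. Theorem 2(i) gives (b). Lemma 1 shows that (b) implies (c).

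Suppose that (c) holds, and fix $\varepsilon\in(0,1/4)$. For $\bar r$ large enough, the estimators in (c) satisfy the hypothesis of Theorem 1, and also $R_n(0,\delta_n)=O(n^{-1+\varepsilon})$. Hence

$$P(|Z_1|>n^{1/3+\varepsilon})=O(n^{-1+3\varepsilon})\qquad\text{along } n=2^J .$$

It follows that $P(|Z_1|>x)=O\big(x^{-(1-3\varepsilon)/(1/3+\varepsilon)}\big)$. Letting $\varepsilon\to0$ proves (a). ∎

**Proof of Corollary 2.** The inequality $2r/(2r+1)<l/3$ is equivalent to $r<l/(6-2l)$. Sufficiency therefore follows from Theorem 2(ii), with $s\ge\bar r$.

If $\bar r>l/(6-2l)$, choose $r<\bar r$ with $2r/(2r+1)>l/3$. A sequence with the stated property has $R_n(0,\delta_n)=O(n^{-2r/(2r+1)})$. By Theorem 1, it also has $R_n(0,\delta_n)\ge c\,n^{-l/3-(l+2)\varepsilon}$ for every small $\varepsilon>0$. These bounds are incompatible. ∎

**Proof of Corollary 3.** Write the clipped observations as $\tilde f_i+\tilde Z_i$, where $E\tilde Z_i=0$. The $\tilde Z_i$ are independent, have variance at most one, and satisfy $|\tilde Z_i|\le T/4$. Thus $\varpi=e^{-BT/4}$. Condition (C2) holds for large $n$, because $T^4=n$.

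By symmetry, the expectation of the clipped value of $u+Z_1$ is an odd function of $u$. For $|u|\le T/16$, its slope lies in $[1-256T^{-2},1]$. Hence $|\tilde f_i|\le|f_i|$ and $\|\tilde f-f\|^2\le CnT^{-4}=C$. Apply Proposition 1 to $\tilde f$, and use Lemma 5 for $f$. ∎

### A.5. Proof of Theorem 3

(i) Let $g^*$ be a point of $G$ closest to $f$, and put $\pi=P(|Z_1|>T/4)$. For $h=g-g^*$, write $\Xi(h)=\sum_i\zeta_i$. The summands are independent, and

$$|\zeta_i|\le12T,\qquad E\zeta_i^2\le576h_i^2,\qquad |E\zeta_i|\le25\sqrt\pi\,|h_i| .$$

Take $t=\log T/(24T)$. From $e^x\le1+x+x^2e^{|x|}/2$ we obtain, for $T\ge T_0$,

$$\log Ee^{t\Xi(h)}\le25t\sqrt{n\pi}\,\|h\|+288t^2\sqrt T\,\|h\|^2\le t\big(\tfrac18\|h\|^2+2500n\pi\big).$$

Consequently, $Q=\max_{g\in G}\{\Xi(g-g^*)-\|g-g^*\|^2/8\}$ satisfies

$$EQ\le2500n\pi+t^{-1}\log|G| .$$

By (A.2), the posterior expectation of $\exp(\|g-g^*\|^2/8)$ is at most $|G|\exp\{\|f-g^*\|^2+Q+2n\varpi\}$. The proof is completed as in Proposition 1.

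(ii) For the upper bound, let $G$ consist of the vectors of $\mathcal S_k$ with values in a grid of mesh $k/n$. Then $\log|G|\le Ck\log(n/k)$, and every $f\in\mathcal S_k$ is within squared distance $k$ of $G$. Part (i) with $T=(n/k)^{1/(l+1)}$ gives the stated order.

For the lower bound, put $m=\lceil(n/k)^{1/(l+1)}\rceil$ and form $L=\lfloor n/m\rfloor\ge2k$ disjoint intervals of $m$ indices. Changing signs if necessary, assume that

$$P(Z_1>50m)\ge\tfrac12P(|Z_1|>50m).$$

Let $\delta$ be monotone and put $\rho=nR_n(\mathcal S_k,\delta)$. Choose a set $\mathcal A$ of $k-1$ intervals uniformly at random, and then a further interval $I$ uniformly from the rest. Let $f$ be the indicator of the union of $\mathcal A$, and let $h$ be the indicator of $I$. Both $f$ and $f+h$ belong to $\mathcal S_k$.

Given $f+h$, the interval $I$ is uniform among $k$ intervals. The average of $E\|\delta(f+h+Z)-f-h\|_I^2$ is therefore at most $\rho/k$.

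Suppose that $\rho\le km/200$. Then the hypothesis of Lemma 2, with $S=I$ and $H=1$, holds for at least half of the pairs $(\mathcal A,I)$. Given $f$, the interval $I$ is uniform among $L-k+1\ge L/2$ intervals. Hence

$$\frac{2\rho}{L}\ge\frac m{16}\,P(Z_1>50m).$$

In all cases, then,

$$\rho\ge\min\Big\{\frac{km}{200},\ \frac n{64}P(Z_1>50m)\Big\}\ge c\,n\,(k/n)^{l/(l+1)} .$$

This completes the proof of Theorem 3. ∎
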